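\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Diag}{\mathbf{Diag}}
\newcommand{\orth}{\mathbf{orth}}
\newcommand{\tr}{\operatorname{\mathbf{tr}}}
\newcommand{\sym}{\operatorname{\mathbf{sym}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\allowdisplaybreaks

\begin{document}
\title{Finite-Sample Global Convergence of Stochastic Gauss-Newton\\ for Ill-Conditioned Online PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a finite-sample global convergence theorem for the stochastic Gauss-Newton (SGN) algorithm of Zhou, Liu and Xu for online principal component analysis (OPCA). From any initial subspace, the last iterate has expected error $\mathcal{O}(1/m)$ after $m$ samples, with an explicit constant and without a gap at the target dimension. The required sample size is nearly linear in the effective dimension and only polylogarithmic in the condition number of the leading eigenvalues. In contrast, Oja's iteration with one sample per step can need a sample size linear in the condition number, whatever its stepsizes. For Gaussian data with relative eigengap $\rho$, the constant can be brought arbitrarily close to $(1+\rho)^2/(4\rho)$ times that of offline PCA, or below. The data are sub-Gaussian and satisfy a continuity condition, which can always be enforced by adding negligible noise.
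\end{abstract}

\section{Introduction}\label{sec:intro}
Let $a\in\R^n$ be a centered random vector whose covariance $\Sigma$ has eigenvalues $\lambda_1\geq\cdots\geq\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. Principal component analysis (PCA) estimates the span of $u_1,\dots,u_p$ from samples. Its online version (OPCA) keeps an $n\times p$ matrix and updates it as the data arrive. We use the following sampling model.

[A1] (i.i.d.) \emph{The samples $a^{(1)},\dots,a^{(m)}$ are independent copies of $a$.}

[A2] (batchsize) \emph{They arrive in $K$ batches of size $h\geq1$, so $m=hK$, and each batch is used once.}

\noindent To allow $\lambda_p=\lambda_{p+1}$, the estimate is compared with $U_q=[u_1,\dots,u_q]$ for some $q\geq p$. The gap, relative gap, condition number and effective dimension are
\[
\nu=\lambda_p-\lambda_{q+1},\qquad \rho=\frac{\nu}{\lambda_p},\qquad \kappa=\frac{\lambda_1}{\lambda_p},\qquad \tau=\frac1{\lambda_p}\sum_{l>p}\lambda_l\leq n-p .
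\]

The best understood OPCA method is Oja's iteration \cite{oja}, which for $h=1$ reads
\begin{equation}\label{eq:oja}
X^{(k+1)}=\orth\big\{X^{(k)}+\alpha^{(k)}a^{(k+1)}a^{(k+1)\top}X^{(k)}\big\}.
\end{equation}
Nearly optimal rates from a random start were obtained in \cite{jain} for $p=1$ and in \cite{allen,huang} for general $p$. Liang \cite{liang} gave a bound of order $(\sum_{r\leq p}\lambda_r)(\sum_{l>p}\lambda_l)/(\nu^2m)$ for sub-Gaussian data. More recently, Xu and Li \cite{xu} proved operator-norm bounds and Gaussian approximations. Pham, Rinaldo and Sarkar \cite{pham} showed that an averaged iteration reaches the leading error term of offline PCA up to a constant factor. Gu et al.\ \cite{gu} treated general matrix updates without a gap for $p=1$. For $p>1$, the sample sizes required in these works grow polynomially with $\kappa$, as do those stated for the noisy power method in \cite{hardt}. A few very strong components thus delay the recovery of the weaker ones.

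Preconditioning removes a similar slowdown near the solution of a low-rank recovery problem \cite{tong,zhang}. For PCA, Liu, Wen and Zhang \cite{liu} derived a Gauss-Newton method from the symmetric low-rank product (SLRP) model. Zhou, Liu and Xu \cite{zhou} introduced its stochastic version, SGN, and observed that it is robust to the spectrum of the data. Using a diffusion approximation, they stated the asymptotic bound
\begin{equation}\label{eq:old}
\frac{C'}{2m}\,p(n-q)\frac{\lambda_p\lambda_{q+1}}{\nu^2}
\end{equation}
on its expected error \cite[Theorem 3.12]{zhou}. There $q$ is the last index with $\lambda_q=\lambda_p$, and $C'$ is unspecified. Their analysis gives no sample size at which the bound takes effect, and it relies on a correction step that keeps the iterates away from rank deficiency. It also leaves open the case of stepsizes decaying like $1/k$.

\subsection{Contributions}
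We analyze the discrete SGN iteration, with no correction step. For a stepsize that is first constant and then decays like $1/k$, Theorem \ref{th:dimi} bounds the expected error by
\[
(1+4\varepsilon)\frac{\chi}{m}\frac{\lambda_p}{\nu}\sum_{r\leq p}\sum_{l>q}\frac{\lambda_l}{\lambda_r-\lambda_l}+\delta
\qquad\text{once}\qquad
m\geq(h+\tau)\Big(\frac{p\psi\ell}{\varepsilon\rho}\Big)^{\mathcal{O}(1)}.
\]
Here $\psi$ and $\chi$ are moment constants, both equal to one for Gaussian data, and $\ell$ is a logarithm of the problem parameters. This gives a finite-sample form of \eqref{eq:old} with $C'=2(1+4\varepsilon)\chi$, for every $q$ with $\nu>0$. The parameters $\kappa$, $n$ and $1/\delta$ enter the sample size only through $\ell$. The initial subspace is arbitrary and may be that of a saddle point; only the scale of $X^{(0)}$ is chosen.

To our knowledge, this is the first finite-sample guarantee for SGN. Proposition \ref{prop:oja} shows that no analysis of \eqref{eq:oja} can match its dependence on $\kappa$. The exponent in the sample size is large, however. For well-conditioned data, the results above for Oja's iteration have a better dependence on $p$ and $1/\rho$.

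The proof bounds the accumulated squared speed of the iterates in a scale-free norm. It then shows that slow motion is impossible near an unstable point. For the second step we adapt the coupled sequences of Jin et al.\ \cite{jin}. We replace their injected perturbation by a small rotation, which exists only in the analysis.

\subsection{Notations}
We write $\|\cdot\|_2$ and $\|\cdot\|_\F$ for the spectral and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The singular values of $X$ are $\sigma_1(X)\geq\sigma_2(X)\geq\cdots$. We set $\sym(Z)=(Z+Z^\top)/2$, and $(Y;Z)$ is $Y$ stacked on $Z$. For a random matrix, $\|Z\|_{(j)}=(\E\|Z\|_\F^j)^{1/j}$. The letter $c$ and the symbols $\lesssim$ and $\mathcal{O}(\cdot)$ involve absolute constants only. Matrix remainders are measured in $\|\cdot\|_\F$.

\subsection{Organization}
Section \ref{sec:alg} recalls the algorithm. Section \ref{sec:theory} states and proves the convergence results, and Section \ref{sec:conclu} lists open questions. The technical lemmas are proved in the appendices.

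\section{Algorithm}\label{sec:alg}
\subsection{Online SLRP}
At step $k$, the online SLRP model fits $XX^\top$ to the covariance of the current batch:
\[
\min_{X\in\R^{n\times p}}\ \frac12\big\|XX^\top-\Sigma_h^{(k)}\big\|_\F^2,\qquad \Sigma_h^{(k)}=\frac1h\sum_{i=kh+1}^{kh+h}a^{(i)}a^{(i)\top}.
\]
For $X$ of full column rank, put
\[
\Gamma=(X^\top X)^{-1},\qquad P=X\Gamma,\qquad \Pi=I-XP^\top .
\]
Thus $\Pi$ projects onto the orthogonal complement of the range of $X$.

\subsection{SGN for OPCA}
With $X=X^{(k)}$, $\Sigma_h=\Sigma_h^{(k)}$ and $\alpha=\alpha^{(k)}\in(0,1]$, the SGN update of \cite{zhou} is
\begin{equation}\label{eq:sgn}
X^{(k+1)}=X^+=X+\alpha\Big(\Sigma_hP-\frac12X(I+P^\top\Sigma_hP)\Big),
\end{equation}
and the output is $\orth\{X^{(K)}\}$. Our results allow any full-rank $X^{(0)}$ chosen independently of the data, and we treat it as fixed. They are strongest for
\begin{equation}\label{eq:init}
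X^{(0)}=\bar\lambda^{1/2}\,\orth\{\hat X^{(0)}\},\qquad \bar\lambda\geq\lambda_1,
\end{equation}
with $\hat X^{(0)}$ of rank $p$. The upper bound $\bar\lambda$ may be crude, since only its logarithm matters.

Let $\hat B=P^\top\Sigma_hP$, $\hat W=\Pi\Sigma_hP$ and $Y=I+\alpha(\hat B-I)/2\succeq(1-\alpha/2)I$. Then
\begin{equation}\label{eq:split}
X^+=XY+\alpha\hat W,\qquad X^{+\top}X^+=Y\Gamma^{-1}Y+\alpha^2\hat W^\top\hat W .
\end{equation}
Hence all iterates have full rank, as noted in \cite{zhou}, and
\begin{equation}\label{eq:growth}
\|\Gamma^+\|_2\leq(1-\alpha/2)^{-2}\|\Gamma\|_2\leq e^{2\alpha}\|\Gamma\|_2 .
\end{equation}

\section{Theory of algorithm}\label{sec:theory}
We first fix the assumptions. We then prove a bound for all slowly varying stepsizes, including constant ones, and specialize it to obtain the rate $\mathcal{O}(1/m)$.

\subsection{Preliminaries}
In addition to [A1] and [A2], we assume the following.

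[A3] (sub-Gaussian distribution) \emph{For some $\psi\geq1$ and all $v\in\R^n$, $\E e^{v^\top a}\leq e^{\psi^2v^\top\Sigma v/2}$.}

[A4] \emph{The index $q$ satisfies $p\leq q<n$ and $\lambda_{q+1}<\lambda_p$.}

[A5] (continuity) \emph{For some $J\geq1$ and every orthogonal matrix $O$, the total variation distance between the laws of $a$ and $Oa$ is at most $J\|O-I\|_2$.}

\noindent Let $\chi$ be the smallest constant such that
\[
\E\big[(u_l^\top a)^2(v^\top a)^2\big]\leq\chi\,\lambda_l\,v^\top\Sigma v\qquad\text{for all } l>q \text{ and } v\perp u_l .
\]
By [A3], $\chi\lesssim\psi^4$. If the $u_i^\top a$ are independent, then $\chi\leq1$. The error of $X$ is
\begin{equation}\label{eq:error}
\|\sin\Theta(X,U_q)\|_\F^2=p-\|U_q^\top\orth\{X\}\|_\F^2=\sum_{l>q}u_l^\top X\Gamma X^\top u_l .
\end{equation}

\begin{remark}[On the continuity assumption]\label{rem:A5}
Assumption [A5] is not made in \cite{zhou}, but some such condition is needed for an arbitrary start. If $a$ is supported on the coordinate axes, then SGN never leaves a coordinate subspace; compare \cite{balsub}.

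Only $\log J$ enters our results. Suppose $a=a'+\sigma a''$, where $a''$ is standard normal and independent of $a'$. Then $Oa$ has the law of $Oa'+\sigma a''$. The distance in [A5] is therefore at most $\E\|(O-I)a'\|_2/(2\sigma)$, and $J=(\tr\Sigma)^{1/2}/\sigma$ works. This covers nonsingular Gaussian data, with $\sigma^2=\lambda_n$.

Any stream satisfying [A1]--[A4] can be given this form by adding noise of variance $\sigma^2=\lambda_p/(nm)$, say. Doing so preserves the eigenvectors, $\nu$ and $\psi$. It raises each eigenvalue by $\sigma^2$ and replaces $\chi$ by at most $\max\{\chi,1\}$.
\end{remark}

We use Burkholder's inequality for Hilbert-space-valued martingales \cite{burk} in the following form. For matrix martingale differences $Z_i$ and $j\geq2$,
\begin{equation}\label{eq:burk}
\Big\|\sum_iZ_i\Big\|_{(j)}\leq j\Big(\sum_i\|Z_i\|_{(j)}^2\Big)^{1/2}.
\end{equation}
By [A3] and Minkowski's inequality, $\|M^\top a\|_{(j)}\lesssim\psi(j\tr M^\top\Sigma M)^{1/2}$ for a fixed matrix $M$. With the Cauchy--Schwarz inequality and \eqref{eq:burk}, this gives
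\begin{equation}\label{eq:moment}
\|M_1^\top(\Sigma_h-\Sigma)M_2\|_{(j)}\lesssim\psi^2j^2h^{-1/2}\big(\tr(M_1^\top\Sigma M_1)\tr(M_2^\top\Sigma M_2)\big)^{1/2}.
\end{equation}

\subsection{Main results on slowly varying stepsizes}
Given $\varepsilon,\delta\in(0,1/2]$, define
\[
\ell=\log\frac{nmJ(\lambda_1+\|X^{(0)}\|_2^2)}{\delta\lambda_p},\qquad
D=\frac{p\psi\ell}{\varepsilon\rho}\Big(1+\frac{\lambda_1}{\sigma_p^2(X^{(0)})}\Big).
\]
Under \eqref{eq:init}, the last factor is at most $2$.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Assume [A1]--[A5], and let $\gamma\in(0,\infty]$ satisfy $1/\gamma\leq(2-\varepsilon)\rho$. Suppose the deterministic positive stepsizes satisfy
\begin{equation}\label{eq:steps}
\alpha^{(0)}\leq\frac{D^{-C}}{1+\tau/h},\qquad \sum_{k<K}\alpha^{(k)}\geq D^C,\qquad 0\leq\frac1{\alpha^{(k+1)}}-\frac1{\alpha^{(k)}}\leq\frac1\gamma\quad(k<K).
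\end{equation}
Then the iteration \eqref{eq:sgn} satisfies
\begin{equation}\label{eq:main}
\E\|\sin\Theta(X^{(K)},U_q)\|_\F^2\leq(1+\varepsilon)\frac{\chi\alpha^{(K)}}{h}\sum_{r\leq p}\sum_{l>q}\frac{\lambda_l}{2(\lambda_r-\lambda_l)-\lambda_r/\gamma}+\delta .
\end{equation}
\end{theorem}

\begin{remark}[Constant stepsizes]
For $\gamma=\infty$ and $\chi=1$, the leading term of \eqref{eq:main} is the stationary error predicted by the diffusion limit in \cite[Section 3.2]{zhou}. Condition \eqref{eq:steps} asks for a total stepsize polynomial in $\log K$, whereas the constant stepsize chosen there has total $\rho^{-1}\log K$.
\end{remark}

The iteration commutes with a common rescaling of $a$ and $X$. For the proof we therefore \emph{assume $\lambda_p=1$}. Iteration indices become subscripts, and $t_k=\sum_{i<k}\alpha_i$. To a full-rank $X$ we attach
\begin{gather*}
B=P^\top\Sigma P,\qquad W=\Pi\Sigma P,\qquad g=\|\Gamma\|_2,\qquad \zeta=\|\Pi\Sigma\Pi\|_2,\\
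s=1+\tr(\Pi\Sigma)-\tau,\qquad \phi=gs,\qquad \mu=\|B-I\|_\F+g^{1/2}\|W\|_\F .
\end{gather*}
Here $s-1$ is the excess reconstruction error. The mean SGN direction is $W+X(B-I)/2$, so $\mu$ is a scale-free speed.

Since $D\geq2$, we can fix an absolute $c_0$ for which $L=D^{c_0}$ exceeds $D^8$ by any desired absolute factor. We use this freely. Set
\[
C=120c_0,\qquad T=L^{21},\qquad \omega=T^{-2},\qquad d=1+\tau/h .
\]
Then \eqref{eq:steps} gives $d\alpha_0\leq L^{-120}$, $t_K\geq3T$ and $e^\ell\geq K\geq L^{240}$. We call $X$ \emph{regular} if
\[
\phi\leq L\qquad\text{and}\qquad \tr B\leq4pL .
\]
Regularity places no restriction on the condition number of $X$.

The proof uses three lemmas, which are proved in the appendices. The first is deterministic.

\begin{lemma}\label{lem:geom}
Let $X$ have full rank.
\begin{itemize}
\item[(i)] We have $\max\{1,\zeta\}\leq s\leq1+p\zeta$, $\ \tr(\Pi\Sigma)\leq(1+\tau)s$, $\ \|W\|_\F^2\leq\zeta\tr B$, and
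$\phi\leq\|B\|_2+(p+1)g\zeta$.
\item[(ii)] If $\mu\leq\eta\leq1/10$ and $g\zeta\leq1+\eta$, then $s\leq1+5p\eta$ and $|\sigma_r^{-2}(X)-\lambda_r^{-1}|\leq2\eta$ for $r\leq p$.
\end{itemize}
\end{lemma}

The second says that these quantities follow their mean dynamics.

\begin{lemma}\label{lem:mean}
With probability at least $1-2e^{-2\ell}$, the following holds. If $i\leq j\leq K$, $t_j-t_i\leq3T$, and $X_0,\dots,X_{j-1}$ are regular, then $\|X_i\|_2\leq e^{4\ell}$ and, with sums over $i\leq k<j$,
\begin{align}
\log(s_j/s_i)+2\sum\alpha_k\|W_k\|_\F^2/s_k&\leq\omega,\label{eq:s}\\
\Big\|B_j-B_i-\sum\alpha_k\big(2\sym(W_k^\top W_k\Gamma_k)+B_k-B_k^2\big)\Big\|_\F&\leq\omega,\label{eq:B}\\
\Big\|\Gamma_j-\Gamma_i+\sum\alpha_k\sym\big(\Gamma_k(B_k-I)\big)\Big\|_\F&\leq\omega,\label{eq:G}\\
\sum\alpha_k(p-\tr B_k)-\log(\det\Gamma_j/\det\Gamma_i)&\leq\omega.\label{eq:det}
\end{align}
\end{lemma}

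The third concerns $g\zeta-1$, which is the rate of instability at a saddle point. It says that a slow stretch of the trajectory contains an almost stable iterate.

\begin{lemma}\label{lem:escape}
There is an absolute $c_1>0$ such that, with probability at least $1-6e^{-2\ell}$, the following holds. Let $i<j\leq K$, and let $X_i,\dots,X_{j-1}$ be regular. Suppose $\bar\mu,\Delta>0$ satisfy
\[
\sum_{i\leq k<j}\alpha_k\mu_k^2\leq(t_j-t_i)\bar\mu^2,\qquad \alpha_0\leq\Delta\leq\tfrac14\min\{t_j-t_i,T\},\qquad L\Delta^2\bar\mu\leq c_1/100 .
\]
Then some $k\in[i,j)$ has $\mu_k\leq3\bar\mu$ and $g_k\zeta_k\leq1+20\ell/\Delta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\mathcal G$ be the intersection of the events in Lemmas \ref{lem:mean} and \ref{lem:escape}. Its complement has probability at most $8e^{-2\ell}\leq\delta/(2p)$. The first two phases are deterministic arguments on $\mathcal G$. They use the trace of \eqref{eq:B}, which for regular iterates gives
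\begin{equation}\label{eq:trace}
\sum\alpha_k(\tr B_k^2-\tr B_k)\leq4pL+1+2\sum\alpha_kg_k\|W_k\|_\F^2 .
\end{equation}

\noindent\emph{[Phase 1: all iterates are regular].}\quad
Initially $\phi_0\leq(p+1)\lambda_1g_0\leq D$ and $\tr B_0\leq p\lambda_1g_0\leq D$. Suppose $j\leq K$ is the first index at which $X_j$ is not regular.

For $k<j$, Lemma \ref{lem:geom}(i) gives $g_k\|W_k\|_\F^2\leq L\tr B_k$. So the trace of the drift in \eqref{eq:B} is at most
\[
(2L+1)\tr B_k-(\tr B_k)^2/p .
\]
This is at most $-2$ if $\tr B_k>3pL$, and at most $9pL^2$ otherwise. Let $i<j$ be the last index with $\tr B_i\leq3pL$ or $t_j-t_i\geq1$. If $\tr B_i\leq3pL$, then \eqref{eq:B} gives $\tr B_j\leq3pL+2$. Otherwise it gives $\tr B_j\leq\tr B_i-1$. In both cases $\tr B_j\leq4pL$, so we must have $\phi_j>L$.

By \eqref{eq:growth} and \eqref{eq:s}, every $i<j$ with $t_j-t_i\leq2$ satisfies
\[
0<\log(\phi_j/\phi_i)\leq5-2\sum_{i\leq k<j}\alpha_k\|W_k\|_\F^2/s_k .
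\]
Since $\phi_0<e^{-5}L$, it follows that $t_j>2$. Choose $i$ with $1\leq t_j-t_i\leq2$. On $[i,j)$ we then have $\phi_k\geq e^{-5}L$ and $\sum\alpha_kg_k\|W_k\|_\F^2\leq3L$. As $\|B-I\|_\F^2\leq\tr B^2-\tr B+p$, inequality \eqref{eq:trace} gives $\sum\alpha_k\mu_k^2\lesssim pL$.

Apply Lemma \ref{lem:escape} with $\bar\mu=c\sqrt{pL}$ and $\Delta=L^{-7/8}$. This is allowed because $L\Delta^2\bar\mu=c\sqrt p\,L^{-1/4}$. At the resulting index, Lemma \ref{lem:geom}(i) yields
\[
\phi_k\leq1+\mu_k+(p+1)g_k\zeta_k\lesssim\sqrt{pL}+p\ell L^{7/8}.
\]
This contradicts $\phi_k\geq e^{-5}L$. Hence $X_0,\dots,X_K$ are regular.

\medskip\noindent\emph{[Phase 2: the iterates approach the optimal set and stay there].}\quad
Fix deterministic indices $i_1<i_2<K$ such that $t_{i_2}-t_{i_1}$ and $t_K-t_{i_2}$ lie in $[T,T+1]$. We first sum over $[i_1,i_2)$. Since $1\leq s\leq(p+1)\lambda_1\leq e^\ell$, inequalities \eqref{eq:s} and \eqref{eq:det} give
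\[
\sum\alpha_kg_k\|W_k\|_\F^2\leq L\ell,\qquad \sum\alpha_k(p-\tr B_k)\leq p\log L+8p\ell+1 .
\]
Now $\|B-I\|_\F^2=(\tr B^2-\tr B)+(p-\tr B)$. With \eqref{eq:trace}, we obtain
\[
\sum\alpha_k\mu_k^2\leq c(p+\ell)L\leq L^2 .
\]
Put $\eta=L^{-4}$, and apply Lemma \ref{lem:escape} with $\bar\mu=LT^{-1/2}$ and $\Delta=20\ell/\eta$. Here $L\Delta^2\bar\mu=400\ell^2L^{-1/2}$. We find $k_*\in[i_1,i_2)$ with $\mu_{k_*}\leq\eta$ and $g_{k_*}\zeta_{k_*}\leq1+\eta$. By Lemma \ref{lem:geom}(ii), $s_{k_*}\leq1+5p\eta$. Since $s_K\geq1$, \eqref{eq:s} implies
\begin{equation}\label{eq:smallW}
\sum_{k_*\leq k<K}\alpha_kg_k\|W_k\|_\F^2\leq3pL\eta .
\end{equation}

Let $H_j=B_j-I$. Let $F_j$ be the matrix inside the norm in \eqref{eq:B} for $i=k_*$, and put $\tilde H_j=H_j-F_j$. Then
\[
\tilde H_{j+1}=\tilde H_j+\alpha_j\big(2\sym(W_j^\top W_j\Gamma_j)-H_j-H_j^2\big).
\]
As long as $\|H_j\|_\F\leq1/2$, this gives
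\[
\|\tilde H_{j+1}\|_\F\leq(1-\alpha_j/2)\|\tilde H_j\|_\F+2\alpha_j(\omega+g_j\|W_j\|_\F^2).
\]
Sum this inequality, using \eqref{eq:smallW} and $\omega T\leq\eta$. By induction on $j$,
\[
\|H_j\|_\F+\sum_{k_*\leq k<j}\alpha_k\|H_k\|_\F\lesssim pL\eta\qquad(k_*\leq j\leq K).
\]
Then \eqref{eq:G} gives $\|\Gamma_j-\Gamma_{k_*}\|_\F\lesssim pL^2\eta=p/L^2$.

Write $\Gamma_{i_2}=\sum_r\sigma_r^{-2}(X_{i_2})w_rw_r^\top$ with orthonormal $w_r$, and define $\Gamma_*=\sum_r\lambda_r^{-1}w_rw_r^\top$. For $k\geq i_2$, let $\mathcal A_k$ be the event that
\[
\|B_j-I\|_2\leq1/L\quad\text{and}\quad\|\Gamma_j-\Gamma_*\|_2\leq1/L\qquad\text{for all } i_2\leq j\leq k .
\]
These events decrease with $k$, and $\mathcal A_k$ is determined by the first $k$ batches. The bounds above, Lemma \ref{lem:geom}(ii) at $k_*$ and Weyl's inequality show that $\mathcal G\subset\mathcal A_K$.

\medskip\noindent\emph{[Phase 3: fluctuations].}\quad
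Fix $l>q$. Put $x_k=X_k^\top u_l$, $\rho_r=1-\lambda_l/\lambda_r\geq\rho$ and $N=\chi\lambda_l/h$. Dropping the index $k$, we have $P^\top u_l=\Gamma x$ and
\[
x^+=x+\alpha\big(P^\top\Sigma_hu_l-(I+\hat B)x/2\big).
\]
On $\mathcal A_k$, the conditional mean of $w_r^\top x^+$ is $(1-\alpha\rho_r)w_r^\top x+\mathcal{O}(\alpha\|x\|_2/L)$. With $v=(I-u_lu_l^\top)Pw_r$, its centered part is $\alpha$ times
\[
v^\top(\Sigma_h-\Sigma)u_l+(w_r^\top\Gamma x)\,u_l^\top(\Sigma_h-\Sigma)u_l-\tfrac12w_r^\top(\hat B-B)x .
\]
The first term has conditional variance at most $Nv^\top\Sigma v\leq N(1+1/L)$. By \eqref{eq:moment}, the other two have conditional variance $\mathcal{O}(\psi^4\|x\|_2^2)$. The variance of the sum is thus at most $(1+3/L)N+cL\psi^4\|x\|_2^2$.

Since $\alpha L\psi^4\leq1/L$, the numbers $y_{r,k}=\E[(w_r^\top x_k)^2\mathbf 1_{\mathcal A_k}]$ satisfy
\begin{equation}\label{eq:rec}
y_{r,k+1}\leq(1-2\alpha_k\rho_r)y_{r,k}+\frac{c\alpha_k}{L}\sum_{r'\leq p}y_{r',k}+(1+3/L)\alpha_k^2N .
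\end{equation}
Let $b_r=N/(2\rho_r-1/\gamma)$, so that $b_r\leq b_p\leq N/(\varepsilon\rho)$. We claim that
\begin{equation}\label{eq:ind}
y_{r,k}\leq(1+\varepsilon/2)\alpha_kb_r+2\lambda_1e^{-\rho(t_k-t_{i_2})}\qquad(i_2\leq k\leq K).
\end{equation}
On $\mathcal A_{i_2}$ we have $I/2\preceq B_{i_2}\preceq\lambda_1\Gamma_{i_2}$. Hence $\|X_{i_2}\|_2^2\leq2\lambda_1$, which proves the case $k=i_2$.

For the induction step, insert \eqref{eq:ind} into \eqref{eq:rec}. The exponential term is multiplied by at most $1-2\alpha_k\rho+cp\alpha_k/L\leq e^{-\alpha_k\rho}$. The remaining terms are at most
\[
(1+\varepsilon/2)\alpha_k(1-\alpha_k/\gamma)b_r-\alpha_k^2\big(\varepsilon N/2-2cpb_p/L-3N/L\big).
\]
The last bracket is nonnegative by the choice of $L$. Also $\alpha_k(1-\alpha_k/\gamma)\leq\alpha_{k+1}$ by \eqref{eq:steps}. This proves \eqref{eq:ind}.

\medskip\noindent\emph{[Combination of three phases].}\quad
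On $\mathcal A_K$, the $l$-th term of \eqref{eq:error} is at most $\sum_r(\lambda_r^{-1}+1/L)(w_r^\top x_K)^2$. Moreover, $\sum_rb_r/L\leq(\varepsilon/4)b_p/\lambda_p$. By \eqref{eq:ind}, the expectation of this term on $\mathcal A_K$ is at most
\[
(1+\varepsilon)\alpha_K\sum_{r\leq p}\frac{b_r}{\lambda_r}+4p\lambda_1e^{-\rho T}.
\]
Summed over $l>q$, the first term gives the leading term of \eqref{eq:main}. The second gives at most $4e^{2\ell-\rho T}\leq\delta/2$. The error never exceeds $p$, so the complement of $\mathcal A_K$ contributes at most $\delta/2$.
\end{proof}

\subsection{Main results on diminishing stepsizes}
We now take a constant stepsize followed by harmonic decay, a schedule used for Oja's iteration in \cite{allen,huang}:
\begin{equation}\label{eq:dimi}
\alpha^{(k)}=\frac{\gamma}{k_0+\max\{k-\varepsilon K,0\}},\qquad \gamma(1+\tau/h)D^C\leq k_0\leq\gamma\varepsilon KD^{-C}.
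\end{equation}
For a fixed problem and $\delta=K^{-2}$, the choice $k_0=\sqrt K$ is admissible for all large $K$.

\begin{theorem}\label{th:dimi}
Assume [A1]--[A5] and $m\geq(h+\tau)D^{2C+1}$, so that the range of $k_0$ in \eqref{eq:dimi} is nonempty. If $0<1/\gamma\leq(2-\varepsilon)\rho$, then SGN with the stepsizes \eqref{eq:dimi} satisfies
\[
\E\|\sin\Theta(X^{(K)},U_q)\|_\F^2\leq(1+4\varepsilon)\frac{\chi\,\mathcal R(\gamma)}{m}+\delta,\qquad
\mathcal R(\gamma)=\sum_{r\leq p}\sum_{l>q}\frac{\gamma^2\lambda_l}{2\gamma(\lambda_r-\lambda_l)-\lambda_r}.
\]
The value $\gamma=1/\rho$ is always allowed, and $\gamma=(1+\rho)/(2\rho)$ is allowed if $\varepsilon\leq\rho$. They give
\begin{align}
\mathcal R\Big(\frac1\rho\Big)&\leq\frac{\lambda_p}{\nu}\sum_{r\leq p}\sum_{l>q}\frac{\lambda_l}{\lambda_r-\lambda_l}\leq p(n-q)\frac{\lambda_p\lambda_{q+1}}{\nu^2},\label{eq:R1}\\
\mathcal R\Big(\frac{1+\rho}{2\rho}\Big)&\leq\frac{(1+\rho)^2}{4\rho}\sum_{r\leq p}\sum_{l>q}\frac{\lambda_r\lambda_l}{(\lambda_r-\lambda_l)^2}.\label{eq:R2}
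\end{align}
\end{theorem}

\begin{proof}
The stepsizes satisfy \eqref{eq:steps}, and $\alpha^{(K)}\leq\gamma/((1-\varepsilon)K)$. Since $(1+\varepsilon)/(1-\varepsilon)\leq1+4\varepsilon$, Theorem \ref{th:main} gives the first bound.

Let $x=\gamma(1-\lambda_l/\lambda_r)\in[\gamma\rho,\gamma]$. The $(r,l)$ term of $\mathcal R(\gamma)$ equals
\[
\frac{x}{2x-1}\cdot\frac{\gamma\lambda_l}{\lambda_r-\lambda_l}=\frac{x^2}{2x-1}\cdot\frac{\lambda_r\lambda_l}{(\lambda_r-\lambda_l)^2}.
\]
For $\gamma=1/\rho$ we have $x\geq1$, which gives \eqref{eq:R1}. The function $x^2/(2x-1)$ is convex for $x>1/2$. For $\gamma=(1+\rho)/(2\rho)$, it equals $(1+\rho)^2/(4\rho)$ at both ends of $[\gamma\rho,\gamma]$. This gives \eqref{eq:R2}.
\end{proof}

\begin{remark}[Comparison with previous work]
For Gaussian data and $q=p$, the double sum in \eqref{eq:R2}, divided by $m$, is the asymptotic error of offline PCA \cite{anderson}. The factor in front is $9/8$ for $\rho=1/2$, whatever the value of $\kappa$. For small $\rho$, the averaged estimator of \cite{pham} can have a smaller leading term, but its remainder and sample size are polynomial in $\kappa$.

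The schedule \eqref{eq:dimi} differs from that of \cite[Theorem 3.12]{zhou}. The parameters prescribed there give $\alpha^{(k)}=(e\rho)^{-1}(k+K)^{-1+1/\log K}\leq1/(\rho K)$, so the total stepsize is at most $1/\rho$. In the limiting differential equation, each $X^\top u_l$ solves a homogeneous linear equation, and a nonzero solution cannot vanish in bounded time. A larger total stepsize is therefore needed from a generic start.
\end{remark}

Finally, a short argument shows that the dependence of Oja's iteration on $\kappa$ is intrinsic.

\begin{proposition}\label{prop:oja}
Let $p=q=4$ and $a\sim\mathcal N(0,\Diag(\kappa,\kappa,\kappa,1,1/2))$. Start \eqref{eq:oja} from a uniformly random subspace, with any nonnegative stepsizes, which may depend on the data. If $m\leq\kappa/20$, then $\E\|\sin\Theta(X^{(m)},U_4)\|_\F^2\geq1/20$.
\end{proposition}

\begin{proof}
Let $v^{(0)}$ be a unit normal to the initial subspace, and write $a=a^{(k+1)}$. Normals to the later subspaces are given by
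\[
v^{(k+1)}=(I+\alpha^{(k)}aa^\top)^{-1}v^{(k)}=v^{(k)}-t\,aa^\top v^{(k)}/\|a\|_2^2\qquad\text{for some } t\in[0,1].
\]
Hence $\|v^{(k+1)}-v^{(k)}\|_2^2\leq\|v^{(k)}\|_2^2-\|v^{(k+1)}\|_2^2$. So the squared increments sum to at most one, and $\|v^{(m)}\|_2\leq1$. Each increment is parallel to its sample. The Cauchy--Schwarz inequality therefore gives
\[
\E(v^{(m)}_4-v^{(0)}_4)^2\leq m\,\E\big[a_4^2/(a_1^2+a_2^2+a_3^2)\big]=m/\kappa .
\]
The error is at least $(v_4^{(m)})^2$, whose mean is at least $(5^{-1/2}-20^{-1/2})^2=1/20$.
\end{proof}

On the same data, with $h=1$ and $\bar\lambda=\kappa$ in \eqref{eq:init}, Theorem \ref{th:dimi} shows that SGN reaches any fixed accuracy with a number of samples polynomial in $\log\kappa$.

\section{Concluding remarks}\label{sec:conclu}
We have shown that SGN attains an explicit $\mathcal{O}(1/m)$ error from any initial subspace, after a number of samples that is nearly linear in the effective dimension and polylogarithmic in the condition number. This gives a theoretical basis for the robustness observed in \cite{zhou}.

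Three questions remain. We have not optimized $C$, and we do not know the best powers of $p$ and $1/\rho$ in the sample size. Our harmonic schedule starts with a constant stretch, so a purely harmonic schedule is not covered. The adaptive rule AdaSGN of \cite{zhou} is not covered either, because its stepsize depends on the current batch.

\appendix
\section{Proof of Lemma \ref{lem:geom}}
Let $G=X^\top X$ and $U=XG^{-1/2}$, and let $[U,V]$ be orthogonal. In this basis the blocks of $\Sigma$ are
\[
H=U^\top\Sigma U=G^{1/2}BG^{1/2},\qquad V^\top\Sigma U=V^\top WG^{1/2},\qquad V^\top\Sigma V .
\]

(i) By interlacing, the eigenvalues $\zeta=n_1\geq n_2\geq\cdots$ of $V^\top\Sigma V$ satisfy $\lambda_{i+p}\leq n_i\leq\lambda_i$. The lower bounds give $s-1=\sum_i(n_i-\lambda_{i+p})\geq\max\{0,\zeta-1\}$. The upper bounds for $i>p$ give $s-1\leq p\zeta$. Also $\tr(\Pi\Sigma)=\tau+s-1\leq(1+\tau)s$. The bound on $W$ follows from $W=(\Pi\Sigma^{1/2})(\Sigma^{1/2}P)$.

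Weyl's inequality for $\Sigma=\Sigma^{1/2}UU^\top\Sigma^{1/2}+\Sigma^{1/2}\Pi\Sigma^{1/2}$ gives $1=\lambda_p\leq\lambda_{\min}(H)+\zeta$. Since $B\succeq\lambda_{\min}(H)\Gamma$, we get $g\leq\|B\|_2+g\zeta$. Together with $\phi\leq g+pg\zeta$, this proves the last claim.

(ii) We have $(1-\eta)G\preceq H\preceq(1+\eta)G$ and $\|W\|_\F\leq\eta g^{-1/2}$. For all vectors $y,z$,
\[
2z^\top V^\top WG^{1/2}y\leq\eta\,(y^\top Gy+\|z\|_2^2/g).
\]
So in this basis $\Sigma\preceq(1+2\eta)\Diag(G,I/g)$, where $1/g=\lambda_{\min}(G)$. With interlacing for $H$, we get
\[
(1-\eta)\sigma_r^2(X)\leq\lambda_r\leq(1+2\eta)\sigma_r^2(X)\qquad(r\leq p).
\]
This proves the claim on the singular values, and also $1/g\leq1/(1-\eta)$.

Write the blocks of the projector $U_pU_p^\top$ as $I-F$, $F_{12}$, $F_{12}^\top$, $F_{22}$. Then $F\succeq0$, $F_{12}F_{12}^\top=F-F^2\preceq F$ and $\tr F_{22}=\tr F\leq p$. Therefore
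\begin{align*}
s-1&=-\tr(FH)+2\tr(F_{12}V^\top WG^{1/2})+\tr(F_{22}V^\top\Sigma V)\\
&\leq-(1-2\eta)\tr(FG)+\eta/g+(1+\eta)(\tr F)/g\leq(3p+1)\eta/g\leq5p\eta .
\end{align*}
This completes the proof.\qed

\section{Proof of Lemma \ref{lem:mean}}
Consider one step from a regular $X$, and put
\[
z=\|\hat B-I\|_\F+(L/s)^{1/2}\|\hat W\|_\F,\qquad y=\alpha z .
\]
By \eqref{eq:moment} and Lemma \ref{lem:geom}(i), conditionally on the past,
\begin{equation}\label{eq:z}
\|z\|_{(120\ell)}\leq c\psi^2\ell^2pL\sqrt d\leq L^2\sqrt d .
\end{equation}
Regularity and Lemma \ref{lem:geom}(i) also give
\[
g\|\hat W\|_\F^2\leq z^2,\qquad g\|\Sigma^{1/2}\hat W\|_\F\leq L^{1/2}z,\qquad\|\Sigma^{1/2}P\|_2\leq L,\qquad\|W\|_\F^2\leq4pLs .
\]

Since $Y\succeq I/2$, we have $Y^{-1}=I+\mathcal{O}(y)$ and $Y^{-1}=I-\alpha(\hat B-I)/2+\mathcal{O}(y^2)$, however large $y$ is. With $\Gamma_Y=Y^{-1}\Gamma Y^{-1}$, formula \eqref{eq:split} gives the identities
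\[
\Gamma^+=\Gamma_Y-\alpha^2\Gamma_Y\hat W^\top\hat W\Gamma^+,\qquad
P^+=PY^{-1}(I-\alpha^2\hat W^\top\hat W\Gamma^+)+\alpha\hat W\Gamma^+ .
\]
Both $\Gamma_Y$ and $\Gamma^+$ have spectral norm at most $4g$. Hence
\begin{align}
\Gamma^+&=\Gamma-\alpha\sym(\Gamma(\hat B-I))+\mathcal{O}(gy^2),\label{eq:e1}\\
\Sigma^{1/2}P^+&=\Sigma^{1/2}\big(P-\tfrac\alpha2P(\hat B-I)+\alpha\hat W\Gamma\big)+\mathcal{O}(L(y^2+y^3)).\notag
\end{align}
Taking the Gram matrix of the second line, and using $P^\top\Sigma\hat W=W^\top\hat W$, we get
\begin{equation}\label{eq:e2}
B^+=B+\alpha\sym\big(2W^\top\hat W\Gamma-B(\hat B-I)\big)+\mathcal{O}(L^2(y^2+y^6)).
\end{equation}

To bound $s^+$, we reconstruct the data in the new subspace from their coordinates in the old one, as in projection approximation \cite{yang}. Orthogonal projection does at least as well, so
\[
\tr(\Pi^+\Sigma)\leq\|(I-X^+Y^{-1}P^\top)\Sigma^{1/2}\|_\F^2
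=\tr(\Pi\Sigma)-2\alpha\langle\hat WY^{-1},W\rangle+\alpha^2\|\hat WY^{-1}B^{1/2}\|_\F^2 .
\]
Dividing by $s$ and using $\log x\leq x-1$ gives
\begin{equation}\label{eq:e3}
\log(s^+/s)\leq-2\alpha\langle\hat W,W\rangle/s+\mathcal{O}(py^2).
\end{equation}
Finally, \eqref{eq:split} and the concavity of $\log\det$ give
\begin{equation}\label{eq:e4}
\log(\det\Gamma/\det\Gamma^+)\leq2\log\det Y+\alpha^2\tr(\Gamma_Y\hat W^\top\hat W)\leq\alpha\tr(\hat B-I)+4y^2 .
\end{equation}

In each of \eqref{eq:e1}--\eqref{eq:e4}, the coefficient of $\alpha$ is affine in $(\hat B,\hat W)$ and is $\mathcal{O}(L^2z)$. Its conditional mean is the corresponding drift in the lemma. The remainder is $\mathcal{O}(L^2(y^2+y^6))$.

Fix $i\leq j$ with $t_j-t_i\leq3T$. Multiply the centered first-order terms and the remainders by $\mathbf 1_{\{X_k\text{ regular}\}}$, and sum over $i\leq k<j$. By \eqref{eq:burk} and \eqref{eq:z}, the sum has $\|\cdot\|_{(20\ell)}$ norm at most
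\[
c\ell(\alpha_0Td)^{1/2}L^4+c\alpha_0TdL^6\leq\omega/e .
\]
By Markov's inequality, its norm exceeds $\omega$ with probability at most $e^{-20\ell}$. A union bound over the four quantities and at most $K^2$ windows costs at most $e^{-2\ell}$.

It remains to bound $X_i$. Since $X^+=(1-\alpha/2)X+(\alpha/2)(I+\Pi)\Sigma_hP$, a regular $X$ gives $\|X^+\|_2\leq\|X\|_2+L^{1/2}\tr\Sigma_h$. The sum $\sum_{k<K}\tr\Sigma_h^{(k)}$ has mean at most $e^\ell$. It is therefore at most $e^{3\ell}$ with probability at least $1-e^{-2\ell}$, and then $\|X_i\|_2\leq e^{4\ell}$.\qed

\section{Proof of Lemma \ref{lem:escape}}
We first prove a claim about a single window. Fix $k<j\leq K$ with $S=t_j-t_k\leq T$, and condition on the first $k$ batches. Suppose $X_k$ is regular and $\lambda_*=g_k\zeta_k-1$ satisfies $\lambda_*S\geq40\ell$. We claim that, with probability at least $1-6e^{-4\ell}$,
\begin{equation}\label{eq:claim}
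S\mu_k+\sum_{k\leq i<j}\alpha_i\mu_i\geq R,\qquad\text{where } R=\frac{c_1}{LS}.
\end{equation}
Since $\lambda_*\leq L$, we have $LS\geq40$. We take $c_1\leq1$, so that $4R\leq1/10$. We may assume $\mu_k\leq R/S$, since otherwise \eqref{eq:claim} is immediate.

\medskip\noindent\emph{Step 1: rescaled coordinates.}
The scaling below plays the role of the scaled distances in \cite{tong,zhang}. Let the columns of $V$ be an orthonormal basis of the range of $\Pi_k$. Put
\[
M=(P_k^\top;\,g_k^{1/2}V^\top),\qquad\text{so that}\qquad M^{-1}=[X_k,\,g_k^{-1/2}V],\quad\|M\|_2=g_k^{1/2}.
\]
Represent a matrix $X$ by $\xi=MX=(Y;Z)$, with $Y\in\R^{p\times p}$. Then $\xi_k=(I;0)$. Let $\mathcal B(x)$ be the closed Frobenius ball of radius $x$ about $\xi_k$. On $\mathcal B(1/10)$, the identity $X^\top X=Y^\top\Gamma_k^{-1}Y+Z^\top Z/g_k$ gives
\[
\tilde\Gamma:=\Gamma/g_k=(I+AZ^\top Z)^{-1}A,\qquad\text{where } A=Y^{-1}(\Gamma_k/g_k)Y^{-\top},
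\]
and
\[
P=M^\top Q,\qquad\text{where } Q=Q(\xi)=\big(Y^{-\top}(I-Z^\top Z\tilde\Gamma);\,Z\tilde\Gamma\big).
\]
We have $\|\Gamma_k/g_k\|_2=1$, and these formulas invert only matrices near $I$. Hence on $\mathcal B(1/10)$, the norm $\|Q\|_2$ is bounded by an absolute constant. So are the first two derivatives of $Q$, taken with respect to Frobenius norms. Also $g\geq g_k/2$ there.

With $\hat\Omega_i=M\Sigma_h^{(i)}M^\top$, the iteration in this ball becomes
\[
\xi_{i+1}=\xi_i+\alpha_if(\xi_i,\hat\Omega_i),\qquad f(\xi,\Omega)=\Omega Q-\tfrac12\xi(I+Q^\top\Omega Q).
\]
Let $\Omega=M\Sigma M^\top$ and $\Omega^\circ=\Diag(I,g_kV^\top\Sigma V)$. Then
\[
\|\Omega-\Omega^\circ\|_2\leq\mu_k,\qquad\|\Omega\|_2\leq2L,\qquad\tr\Omega\lesssim pL(1+\tau).
\]
The derivative of $Q$ at $\xi_k$ maps $(\dot Y;\dot Z)$ to $(-\dot Y^\top;\dot Z\Gamma_k/g_k)$. So the derivative of $f(\cdot,\Omega^\circ)$ at $\xi_k$ is
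\[
\mathcal H(\dot Y;\dot Z)=\big(-\sym\dot Y;\ V^\top\Sigma V\dot Z\Gamma_k-\dot Z\big).
\]
This operator is self-adjoint, with spectrum in $[-1,\lambda_*]$. Let $v$ and $w$ be top unit eigenvectors of $V^\top\Sigma V$ and $\Gamma_k$. Then $E_*=(0;vw^\top)$ is a unit eigenvector of $\mathcal H$ for $\lambda_*$.

On $\mathcal B(4R)$, the derivative of $f(\cdot,\Omega)$ differs from $\mathcal H$ by $\mathcal{O}(LR+\mu_k)=\mathcal{O}(c_1/S)$ in operator norm. We fix $c_1$ so that this difference is at most $1/(200S)$.

The noise is $n_i(\xi)=f(\xi,\hat\Omega_i)-f(\xi,\Omega)=(I-\xi Q^\top/2)(\hat\Omega_i-\Omega)Q$. By \eqref{eq:moment}, for fixed $\xi,\xi'\in\mathcal B(4R)$,
\begin{equation}\label{eq:noise}
\|n_i(\xi)\|_{(20\ell)}\leq L^2\sqrt d,\qquad\|n_i(\xi)-n_i(\xi')\|_{(20\ell)}\leq L^2\sqrt d\,\|\xi-\xi'\|_\F .
\end{equation}

\medskip\noindent\emph{Step 2: two rotated starts are rarely both trapped.}
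The vectors $g_k^{1/2}X_kw$ and $Vv$ are orthonormal. Let $O_\theta$ rotate the first towards the second by the angle $\theta$. The formulas for $M$ and $M^{-1}$ show that $MO_\theta M^{-1}$ is the rotation by $\theta$ from $(w;0)$ towards $(0;v)$. Thus
\[
MO_\theta X_k=\xi_k+\big((\cos\theta-1)ww^\top;\ (\sin\theta)vw^\top\big).
\]
Consider the angles $\theta=be^{-9\ell}$ for $b=1,\dots,N_0$, where $N_0=\lfloor e^{4\ell}\rfloor$. For each angle, run SGN from $O_\theta X_k$, using the same samples in all runs. Call a run \emph{trapped} if it lies in $\mathcal B(4R)$ at all times $k,\dots,j$.

Take two of these runs. Their initial difference $E_k$ satisfies $\|E_k\|_\F\geq e^{-9\ell}/2$ and $|\langle E_*,E_k\rangle|\geq\|E_k\|_\F/2$. Let $E_i$ be their difference up to and including the first time one of them leaves $\mathcal B(4R)$. After that time, continue it by $E_{i+1}=(I+\alpha_i\mathcal H)E_i$. By Step 1,
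\[
E_{i+1}=(I+\alpha_i\mathcal H)E_i+\alpha_i(F_i+G_i),
\]
where $\|F_i\|_\F\leq\|E_i\|_\F/(200S)$. The $G_i$ are martingale differences with $\|G_i\|_{(20\ell)}\leq L^2\sqrt d\,\|E_i\|_{(20\ell)}$.

Let $\pi_i=\prod_{k\leq i'<i}(1+\alpha_{i'}\lambda_*)$ and $\bar E_i=E_i/\pi_i$. The operators $\mathcal C_i=(I+\alpha_i\mathcal H)/(1+\alpha_i\lambda_*)$ are deterministic self-adjoint contractions that fix $E_*$. Unrolling the recursion and using \eqref{eq:burk}, we obtain
\begin{align*}
\|\bar E_i-\mathcal C_{i-1}\cdots\mathcal C_kE_k\|_{(20\ell)}
&\leq\Big(\frac1{200}+20\ell L^2(\alpha_0Td)^{1/2}\Big)\max_{k\leq i'<i}\|\bar E_{i'}\|_{(20\ell)}\\
&\leq\frac1{100}\max_{k\leq i'<i}\|\bar E_{i'}\|_{(20\ell)} .
\end{align*}
By induction, the maximum is at most $2\|E_k\|_\F$. Markov's inequality then gives $|\langle E_*,\bar E_j\rangle|\geq\|E_k\|_\F/4$ with probability at least $1-e^{-20\ell}$. Since $\pi_j\geq e^{\lambda_*S/2}\geq e^{20\ell}$, this implies $\|E_j\|_\F>1$, and the two runs are not both trapped.

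The expected number of trapped runs is therefore at most $1+N_0^3e^{-20\ell}\leq2$. Hence there is an angle $\theta\leq e^{-5\ell}$ whose run is trapped with probability at most $2/N_0\leq4e^{-4\ell}$.

\medskip\noindent\emph{Step 3: transfer to the actual run.}
If SGN starts from $O_\theta X_k$ and receives the rotated samples $O_\theta a^{(\cdot)}$, its iterates are $O_\theta X_i$. For $\xi_i\in\mathcal B(3R)$,
\[
\|MO_\theta X_i-\xi_i\|_\F\leq\|MO_\theta M^{-1}-I\|_\F\|\xi_i\|_2\leq2\theta\leq R .
\]
So this run is trapped whenever the actual run stays in $\mathcal B(3R)$. By [A5], rotating the samples changes their joint law by at most $mJ\theta\leq e^{-4\ell}$ in total variation. The actual run thus leaves $\mathcal B(3R)$ by time $j$ with probability at least $1-5e^{-4\ell}$.

Before it leaves, its drift satisfies
\[
\|f(\xi_i,\Omega)\|_\F=\|MW_i+\xi_i(B_i-I)/2\|_\F\leq2\mu_i .
\]
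Stop the martingale $\sum\alpha_in_i(\xi_i)$ at the exit time or at $j$, whichever comes first. By \eqref{eq:burk} and \eqref{eq:noise}, its $\|\cdot\|_{(20\ell)}$ norm is at most $20\ell L^2(\alpha_0Td)^{1/2}\leq R/e$. Its Frobenius norm is then at most $R$ with probability at least $1-e^{-20\ell}$. When both events occur, $3R\leq2\sum\alpha_i\mu_i+R$. This proves \eqref{eq:claim}.

\medskip\noindent\emph{Step 4: choice of a window.}
By a union bound, with probability at least $1-6e^{-2\ell}$, inequality \eqref{eq:claim} holds for every window satisfying its hypotheses. Work on this event, and take $i,j,\bar\mu,\Delta$ as in the lemma.

Cut $[i,j)$ into consecutive blocks whose stepsizes sum to between $3\Delta$ and $4\Delta$, discarding an incomplete last block. There are at least $(t_j-t_i)/(8\Delta)$ blocks. One of them therefore has $\sum\alpha\mu^2\leq8\Delta\bar\mu^2$. Its indices less than $\Delta$ in time from its start have total stepsize at least $\Delta$. So one such index $k$ has $\mu_k\leq3\bar\mu$.

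The window from $k$ to the end of the block has duration $S\in[2\Delta,4\Delta]$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:claim} for this window is at most
\[
12\Delta\bar\mu+\sqrt{32}\,\Delta\bar\mu<\frac{c_1}{4L\Delta}\leq\frac{c_1}{LS}.
\]
Hence the hypothesis $\lambda_*S\geq40\ell$ fails, and $g_k\zeta_k\leq1+20\ell/\Delta$.\qed

\end{document}
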